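# Model averaging with estimated subgroup labels: a corrected criterion and the optimal rate of aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subgroup labels are unobserved in heterogeneity analysis. When submodels are averaged, each one labels a subject by looking at that subject's response, and the same response is then used to score the submodels. We ask how well the weights can be chosen in this situation. Least squares weights can converge to a wrong limit even when one candidate is the Bayes rule. We propose a smoothed Stein criterion instead. Assume Gaussian errors of known variance, bounded regression values, and $B$ bounded candidates fitted on a separate sample. With $n$ subjects, the proposed average is then as accurate as the best candidate up to a term of order $\lambda\log B/n$, where $\lambda=\log N/\log\log N$ and $N=n/\log B$ is large. Hard labels are allowed, and no candidate needs to be correct. No procedure improves this order in the worst case. If the candidates are posterior means under models with at most $K\ge2$ subgroups, and one model is true, the optimal rate is $\min\{K,\lambda\}\log B/n$. With observed labels it is $\log B/n$.

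**KEYWORDS**
aggregation, heterogeneity, minimax rate, model averaging, Stein's identity

## 1 | INTRODUCTION

Patients with the same diagnosis may follow different regression models. To find such subgroups among many imaging features, He *et al.* (2020) divide the features into blocks, apply penalized fusion (Ma and Huang, 2017) within each block, and average the fits with least squares weights. Their theory shows that the weights concentrate on submodels containing all relevant features.

That theory concerns local minimizers that carry the true labels. With one response per subject and noise of fixed size, the true labels cannot be recovered, and a computed fit must take the label of subject $i$ from $y_i$. Even a block of pure noise can then track the response. This raises a question that we have not found in the literature: *how well can submodels be averaged when each estimates its own labels?*

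For candidates that depend only on the covariates, the best of $B$ can be matched up to $\log B/n$, and this is optimal (Tsybakov, 2003; Dai *et al.*, 2012; Lecué and Rigollet, 2014). Stein's unbiased risk estimate, SURE (Stein, 1981; Efron, 2004), extends such results to affine functions of the responses (Leung and Barron, 2006; Bellec, 2018). For general Lipschitz estimators, the bounds of Bellec and Zhang (2021) have remainders of order $n^{-1/2}$. Ghosh *et al.* (2025) obtain nearly parametric rates for SURE over classes of posterior means. Hard labels make a fit discontinuous, and SURE then misses boundary terms (Tibshirani, 2015; Mikkelsen and Hansen, 2018). The closest precedent for our remedy is Chen *et al.* (2025), who use smoothing to estimate the payoff of threshold rules with very small bias.

A second line of work bounds the distance between two Bayes rules by the Hellinger distance between their models (Jiang and Zhang, 2009). Chen and Wu (2026), whose result we quote from memory, obtain the sharp factor $\log/\log\log$ for bounded priors by polynomial approximation. Related lower bounds are in Polyanskiy and Wu (2021). These comparisons do not cover hard labels or misspecified candidates.

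In this article, we prove an oracle inequality with leading constant one for arbitrary bounded functions of the covariates and the response, and show that its remainder is optimal. The main tool is a nearly unbiased estimate of the risk difference between two candidates. Its variance is controlled by their distance under the *unknown* data distribution, however irregular they are.

## 2 | METHODS

### 2.1 | Model averaging with estimated labels

Consider
$$y=\mu+\epsilon,\qquad \epsilon\sim N(0,\sigma^2)\ \text{independent of }(\mathbf x,\mu).$$
In He *et al.* (2020), $\mu=\mathbf x^{\mathrm T}\theta$, where $\theta$ is the coefficient vector of the subject's subgroup. We observe $n$ independent copies of $(\mathbf x,y)$.

A *candidate* is a measurable function $f_b(\mathbf x,y)$. With hard labels, it may return the subgroup prediction nearest to $y$. With soft labels, it may return a posterior mean. Its risk is $R(f)=E\{f(\mathbf x,y)-\mu\}^2$. The Bayes rule is $f^*=E(\mu\mid\mathbf x,y)$, and
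$$\mathcal E(f):=R(f)-R(f^*)=\|f-f^*\|^2,$$
where $\|\cdot\|$ is the $L_2$ norm under the law of $(\mathbf x,y)$. For $\omega$ in the simplex, write $f_\omega=\sum_b\omega_bf_b$.

Rescale the response so that the working value of $\sigma^2$ is one, and let $\tau=|\sigma^2-1|$. Let $M\ge1$ be a bound on $|\mu|$, let $1-\delta$ be a confidence level, and let $k$ be the smallest odd integer at least $8\log(2B^2/\delta)$. The approach has four steps.

**Step 1:** On a separate sample, fit the submodels and clip the candidates $f_1,\dots,f_B$ to $[-M,M]$. We condition on that sample throughout.

**Step 2:** Compute a corrected loss $Z_{ib}$ for each subject $i$ and candidate $b$.

**Step 3:** Form $k$ disjoint groups of $\lfloor n/k\rfloor$ subjects. Let $\widehat D_{ab}$ be the median of the group means of $Z_{ia}-Z_{ib}$. Let $\widehat d_{ab}$ be the full-sample mean of $(f_a-f_b)^2$.

**Step 4:** Choose $\widehat\omega$ in the simplex to minimize $\max_b\Phi_b(\omega)$, where
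$$\Phi_b(\omega)=\sum_a\omega_a\big(\widehat D_{ab}+\tfrac12\widehat d_{ab}\big)-\tfrac12\sum_{a,a'}\omega_a\omega_{a'}\widehat d_{aa'} .$$

#### 2.1.1 | Details of Step 2

Up to a constant, $R(f)=Ef^2-2E(\mu f)$. For smooth $f$ and $\sigma=1$, Stein's identity gives $E(\mu f)=E(yf-\partial_yf)$. We apply it after smoothing.

Let $\varphi$ be the standard normal density and $e_0,e_1,\dots$ its orthonormal Hermite polynomials. For an integer $m\ge M^2$, set
$$\chi(z)=1-\exp\left\{-\frac{e^{\sqrt m/(2M)}}{\cosh\{\sqrt z/(4M)\}}\right\}.$$
For a bounded function $h=\sum_jh_je_j$, define
$$\psi_h=\sum_{j\ge0}\chi(j)\,h_j\sqrt{j+1}\;e_{j+1}.\tag{1}$$
Thus $\psi_h=yu-u'$, where $u=\sum_j\chi(j)h_je_j$. With $I=[-M-4\sqrt{\log n},\,M+4\sqrt{\log n}]$, the corrected loss is
$$Z_{ib}=f_b(\mathbf x_i,y_i)^2-2\,\psi_{f_b(\mathbf x_i,\cdot)}(y_i)\,1\{y_i\in I\}.$$
We take $m$ to be the smallest integer $m\ge M^2$ with $\zeta_m\le k/n$, where
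$$\zeta_m=M^2\left[\exp\{M^2/2-e^{\sqrt m/(4M)}\}+(eM^2/m)^{m/2}\right].$$
For fixed $M$, $\zeta_m\le C_Mm^{-m/3}$. Hence $m\le C_M\log(n/k)/\log\log(n/k)$ when $n/k\ge e^e$.

#### 2.1.2 | Remarks

Steps 3 and 4 combine two existing ideas. Pairwise comparison by medians of means is due to Lugosi and Mendelson (2020). With means in place of medians, the inequalities $\Phi_b\le0$ are the optimality conditions of Q-aggregation (Dai *et al.*, 2012).

### 2.2 | Computation

If $h$ is a step function with jumps $J_l$ at points $t_l$, then $h_j=j^{-1/2}\sum_lJ_le_{j-1}(t_l)\varphi(t_l)$ for $j\ge1$. The coefficients are therefore explicit for hard labels. The multipliers in (1) eventually decay like $e^{-\sqrt j/(4M)}$, so the series converges pointwise. Step 4 is a convex program, because $\sum\omega_a\omega_{a'}\widehat d_{aa'}$ is concave on the simplex.

### 2.3 | Statistical properties

Below, $C$ is a universal constant and $C_M$ depends only on $M$. Both may change between appearances. Proofs are in the Supporting Information.

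We first describe the uncorrected weights, which minimize $\sum_i\{y_i-f_\omega(\mathbf x_i,y_i)\}^2$. Let $\mathrm{df}(f)=E(\epsilon f)/\sigma^2$ be the degrees of freedom per subject (Efron, 2004).

**Proposition 1.** *Fix square-integrable candidates $f_1=f^*,f_2,\dots,f_B$. The excess risk of the least squares average converges almost surely as $n\to\infty$. The limit is zero if and only if $\mathrm{df}(f_1)\ge\mathrm{df}(f_b)$ for all $b$.*

So least squares finds the Bayes rule only if no competitor leans more heavily on the response. The corrected weights need no such condition.

**Theorem 1.** *Suppose $|\mu|\le M$, $|f_b|\le M$ for all $b$, $k\le n$, and $\tau(M^2+\log n)\le1/4$. Put $\eta_n=m(k/n+\tau^2)$. With probability at least $1-\delta$:*

*(a) $R(f_{\widehat\omega})\le\min_bR(f_b)+C\eta_n$.*

*(b) Every candidate with $\widehat\omega_a>0$ satisfies $\mathcal E(f_a)\le C\{\min_b\mathcal E(f_b)+\eta_n\}$.*

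Theorem 1 assumes neither linearity nor finitely many subgroups. An estimate of $\sigma^2$ from the separate sample with error $O(n^{-1/2})$ does not change the rate.

Part (b) restores weight consistency with estimated labels. Suppose that one candidate converges to $f^*$, the underfitted ones stay bounded away from $f^*$, and $\delta,\eta_n\to0$. Then all underfitted candidates receive weight exactly zero with probability tending to one.

The factor $m$ cannot be removed, even when each block is a single covariate and one block is correct.

**Theorem 2.** *Let $B,K\ge2$ and $r=2K-3$, and suppose $30\cdot4^rr!\le\sqrt{n/\log B}$. There is a distribution $G$ on $K$ points of $[-1,1]$ with the following property. Let $P_b$ be the model*
$$y=\theta x_b+\epsilon,\qquad \theta\sim G,\quad \mathbf x\sim\mathrm{Unif}\{-1,1\}^B,\quad\epsilon\sim N(0,1),$$
*with $\theta,\mathbf x,\epsilon$ independent, and let $f_b$ be its Bayes rule. For every estimator $\widehat f$, which need not be an average, there is a $b$ such that, under $P_b$,*
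$$R(\widehat f)-R(f_b)\ge\frac{(2K-3)\log B}{128\,n}\quad\text{with probability at least }0.15 .$$

The linear growth in $K$ is also sharp. Let $\mathcal C_K$ be the class of problems in which:

- each candidate is the Bayes rule of a specified model with $\sigma=1$;
- in each model, $\mu$ given $\mathbf x$ takes at most $K$ values, all in $[-M,M]$;
- one of the models is true.

**Theorem 3.** *In $\mathcal C_K$, the candidate $f_{\widehat b}$ whose model has the largest conditional likelihood satisfies $\mathcal E(f_{\widehat b})\le C_MK\log(B/\delta)/n$ with probability at least $1-\delta$.*

Define the *optimal rate* of a class as the smallest bound on $R(\widehat f)-\min_bR(f_b)$ that one procedure attains with probability $0.9$ throughout the class.

**Corollary 1.** *Fix $M\ge1$ and $\sigma=1$. Let $B\ge2$, let $N=n/\log B$ exceed a constant depending on $M$, and put $\lambda=\log N/\log\log N$. Up to factors depending only on $M$, the optimal rate is*

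- *$\lambda\log B/n$ over all problems with $|\mu|\le M$ and $|f_b|\le M$;*
- *$\min\{K,\lambda\}\log B/n$ over $\mathcal C_K$, for every $K\ge2$.*

## 3 | AN EXAMPLE

We evaluate the least squares weights exactly in the balanced, uncorrelated version of Simulation 1 of He *et al.* (2020). The covariates are standard normal, and $y=\pm\mathbf x^{\mathrm T}\beta+\epsilon$ with equally likely signs. Block 1 contains the support of $\beta\neq0$, and the other $B-1$ blocks are noise. Put $v=\mathrm{Var}(y)$, $\rho^2=|\beta|^2/v$ and $c=2/\pi$.

In each noise block, take the population least squares fit with two opposite coefficient vectors. It is $f_b=c\sqrt v\,\mathrm{sgn}(y)|z_b|$, where $z_b$ is a standard normal index from that block. Since $E\{\epsilon\,\mathrm{sgn}(y)\}=\sigma^2\sqrt{c/v}$, we get $\mathrm{df}(f_b)=4/\pi^2>0.405$.

**Soft labels in block 1.** Let $f_1=f^*$ and $t=\mathbf x^{\mathrm T}\beta/\sigma\sim N(0,s)$. Given $\mathbf x$, the variable $\tilde y=y/\sigma$ has density $\varphi(\tilde y)e^{-t^2/2}\cosh(t\tilde y)$. Stein's identity and $\mathrm{sech}^2\le\mathrm{sech}$ give
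$$\mathrm{df}(f^*)=E\{t^2\mathrm{sech}^2(t\tilde y)\}\le E(t^2e^{-t^2/2})=s(1+s)^{-3/2}<0.385 .$$
By Proposition 1, least squares has a positive limiting excess risk at *every* signal strength.

**Hard labels in block 1.** The symmetric least squares fit is $f_1=\gamma\sqrt v\,\mathrm{sgn}(y)|\mathbf x^{\mathrm T}\beta|/|\beta|$, with $\gamma=c(\sqrt{1-\rho^2}+\rho\arcsin\rho)$. In units of $v$, for distinct $b,b'\ge2$,
$$Ef_1^2=Eyf_1=\gamma^2,\quad Ef_b^2=Eyf_b=c^2,\quad Ef_1f_b=\gamma c^2,\quad Ef_bf_{b'}=c^3 .$$
Minimizing the resulting strictly convex quadratic shows that, in the limit, the noise blocks share equally the total weight
$$\frac{c^2(1-\gamma)}{c^2(1-\gamma)+(\gamma-c)(\gamma+c-c^2)+c^2(1-c)/(B-1)}>0 .$$
For $B=10$ this is $0.049$ at $\rho^2=8/9$ and $0.296$ at $\rho^2=1/2$. As every block is retained, the averaged coefficients define $2^B$ subgroups instead of two.

This does not contradict the theorem of He *et al.*, which uses the true labels. A noise block that a sparsity penalty sets to zero has $\mathrm{df}=0$ and does not cause the effect.

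Here $\mu$ is unbounded, but Theorem 1 still applies at a small cost. Take $M$ to be a large multiple of $\sqrt{\log n}$ and condition on $|\mu|\le M$. This changes the sample law and the risks of clipped candidates by $O(1/n)$, and gives $m=O\{\log n\,(\log\log n)^2\}$.

## 4 | DISCUSSION

We have determined what estimated labels cost when an average must match the best submodel. The classical rate is multiplied by the number of subgroups in the correctly specified case, and the factor never exceeds the order $\log N/\log\log N$. A single procedure attains that cap for all bounded candidates.

The results use Gaussian errors and a separate fitting sample. The constants are not optimized, and we have not studied the procedure numerically. The lower bound uses soft labels and small subgroups. For hard-label candidates with fixed $K$, Theorem 1 applies, but we have not shown that its logarithmic factor is necessary.

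## SUPPORTING INFORMATION

Write $\varphi_t$, $E_t$, $\langle\cdot,\cdot\rangle_t$ and $\|\cdot\|_t$ for the density, expectation, inner product and norm of $N(t,1)$. We use the standard identities
$$e_j'=\sqrt j\,e_{j-1},\qquad ye_j-e_j'=\sqrt{j+1}\,e_{j+1},\qquad \frac{\varphi_t}{\varphi}=\sum_j\frac{t^j}{\sqrt{j!}}\,e_j .$$
In particular, $E_te_j=t^j/\sqrt{j!}$.

### A | Proof of Proposition 1

The empirical criterion, divided by $n$, converges uniformly to
$$E(y-f_\omega)^2=\sigma^2+R(f^*)+\|f_\omega-f^*\|^2-2\sigma^2\sum_b\omega_b\,\mathrm{df}(f_b).$$
This is strictly convex in $f_\omega$, so all minimizers give the same function. At $f_\omega=f_1$, the derivative toward $f_b$ is $-2\sigma^2\{\mathrm{df}(f_b)-\mathrm{df}(f_1)\}$. The minimizing function is $f^*$ exactly when all these derivatives are nonnegative. ∎

### B | The smoothed Stein operator

**Lemma 1.** *Let $m\ge M^2$. For all bounded measurable $h$ and all $|t|\le M$,*
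$$\|\psi_h\|_t^2\le Cm\|h\|_t^2 .\tag{2}$$
*If $|h|\le2M$, then also*
$$|E_t\psi_h-tE_th|\le2\zeta_m.\tag{3}$$

The difficulty is that one operator must satisfy (2) for all $t$, although it is diagonal only for $t=0$. We use the theorem of Crouzeix and Palencia (2017): if $T$ acts on a finite-dimensional complex Hilbert space and $F$ is holomorphic near its numerical range $W=\{\langle Tq,q\rangle:\|q\|=1\}$, then $\|F(T)\|\le(1+\sqrt2)\sup_W|F|$.

*Proof. The numerical range.* Let $Tq=-q''+yq'$, so that $Te_j=je_j$. The operator $T$ preserves the complex polynomials of degree at most any fixed bound. Equip this space with $\langle\cdot,\cdot\rangle_t$. Integration by parts gives
$$\langle Tq,q\rangle_t=\|q'\|_t^2+t\langle q',q\rangle_t.\tag{4}$$
Every $z\in W$ therefore satisfies $|z-s^2|\le Ms$ for some $s\ge0$.

If $s\le2M$, then $|z|\le6M^2$. If $s>2M$, then $\mathrm{Re}\sqrt z\ge\sqrt{\mathrm{Re}\,z}\ge s/\sqrt2$, and so
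$$|\mathrm{Im}\sqrt z|=\frac{|\mathrm{Im}\,z|}{2\,\mathrm{Re}\sqrt z}\le M.$$
In both cases, $z$ lies in $\Omega=\{z:|\mathrm{Im}\sqrt z|\le3M\}$.

*The filter on $\Omega$.* The function $\cosh\{\sqrt z/(4M)\}$ is entire. For $z\in\Omega$, put $\xi=\mathrm{Re}\sqrt z\ge0$. Then
$$\mathrm{Re}\cosh\{\sqrt z/(4M)\}\ge\cos(3/4)\cosh\{\xi/(4M)\}\ge e^{\xi/(4M)}/3 .$$
Hence $\chi$ is holomorphic near $\Omega$, and $\chi=1-e^{-w}$ with $\mathrm{Re}\,w>0$ there. Since $|1-e^{-w}|\le\min(2,|w|)$,
$$|\chi(z)|\le\min\big\{2,\;3e^{(2\sqrt m-\xi)/(4M)}\big\}.$$
As $|z|\le\xi^2+9M^2$ and $M^2\le m$, we also have $|z\chi(z)|\le Cm$ on $\Omega$.

*The variance bound.* Let $h$ be a polynomial and $u=\chi(T)h$. Applying the Crouzeix–Palencia theorem to $\chi(z)$ and $z\chi(z)$ gives
$$\|u\|_t\le C\|h\|_t,\qquad\|Tu\|_t\le Cm\|h\|_t .$$
By (4), $\|u'\|_t^2\le2\|Tu\|_t\|u\|_t+M^2\|u\|_t^2\le Cm\|h\|_t^2$. Now write $\psi_h=\{(y-t)u-u'\}+tu$. Expanding in Hermite polynomials centered at $t$ shows that
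$$\|(y-t)u-u'\|_t^2=\|u\|_t^2+\|u'\|_t^2.$$
This proves (2) for polynomials.

For general $h$, choose polynomials converging to $h$ in $L_2(\varphi+\varphi_t)$. The map (1) is continuous on $L_2(\varphi)$, so a subsequence of the images converges almost everywhere to $\psi_h$. Fatou's lemma gives (2).

*The bias bound.* From (1),
$$tE_th-E_t\psi_h=\sum_j\{1-\chi(j)\}\,h_j\,t^{j+1}/\sqrt{j!}.\tag{5}$$
We have $0\le1-\chi(j)\le1$ for all $j$, and $1-\chi(j)\le\exp(-e^{\sqrt m/(4M)})$ for $j\le m$. Also, $\sum_{j>m}A^{2j}/j!\le(eA^2/m)^m$ when $A^2\le m$. For such $A$,
$$\Big[\sum_j\{1-\chi(j)\}^2A^{2j}/j!\Big]^{1/2}\le\exp\{A^2/2-e^{\sqrt m/(4M)}\}+(eA^2/m)^{m/2}.\tag{6}$$
Apply the Cauchy–Schwarz inequality in (5), with $A=M$ and $\|h\|_0\le2M$, to obtain (3). ∎

### C | Proof of Theorem 1

Put $D_{ab}=R(f_a)-R(f_b)$ and $d_{ab}=\|f_a-f_b\|^2$.

*Moments of the corrected loss.* Condition on $(\mathbf x,\mu)$. Let $h=f_a(\mathbf x,\cdot)-f_b(\mathbf x,\cdot)$, and let $E'$ denote expectation under $y\sim N(\mu,\sigma^2)$. The condition on $\tau$ and the choice of $I$ give three facts:

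- The densities of $N(\mu,\sigma^2)$ and $N(\mu,1)$ are within a universal factor of each other on $I$.
- The chi-square divergence of the first from the second is $(1-\tau^2)^{-1/2}-1\le\tau^2$.
- The complement of $I$ has probability at most $2n^{-8}$ under $N(\mu,1)$.

Combining these with Lemma 1 and the Cauchy–Schwarz inequality,
$$\|h\|_\mu^2\le CE'h^2+8M^2n^{-8},\qquad E'(\psi_h^21_I)\le Cm\|h\|_\mu^2,$$
$$|E'(\psi_h1_I)-\mu E'h|\le C\sqrt m\,(\tau+n^{-4})\|h\|_\mu+2\zeta_m .$$
By linearity, $Z_{ia}-Z_{ib}=h(f_a+f_b)-2\psi_h1_I$, whereas $D_{ab}=E\{h(f_a+f_b)-2\mu h\}$. Average over $(\mathbf x,\mu)$, and put $\bar d=d_{ab}+M^2n^{-8}$. Then
$$\mathrm{Var}(Z_{ia}-Z_{ib})\le Cm\bar d,\qquad|E(Z_{ia}-Z_{ib})-D_{ab}|\le C\sqrt{m\bar d}\,(\tau+n^{-4})+4k/n .$$

*Concentration.* By Chebyshev's inequality, a group mean lies within two standard errors of its expectation with probability at least $3/4$. By Hoeffding's inequality, the median does so with probability at least $1-e^{-k/8}$. Bernstein's inequality gives $|\widehat d_{ab}-d_{ab}|\le d_{ab}/10+CM^2k/n$ with probability at least $1-2e^{-k}$.

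Take a union bound over pairs and use $\sqrt{AA'}\le A/20+5A'$. With probability at least $1-\delta$, for all $a,b$,
$$|\widehat D_{ab}-D_{ab}|\le d_{ab}/20+\eta,\qquad|\widehat d_{ab}-d_{ab}|\le d_{ab}/10+\eta,\tag{7}$$
where $\eta=C\eta_n$. We work on this event.

*The equilibrium.* Let $\mathbf A=\widehat D+\widehat d/2$. Since $\widehat D$ is antisymmetric, $\Phi_b(\omega)=(\omega^{\mathrm T}\mathbf A)_b-\omega^{\mathrm T}\mathbf A\omega$. Every symmetric finite game has a symmetric equilibrium (Nash, 1951), which here is an $\omega$ with $\Phi_b(\omega)\le0$ for all $b$. Also, $\sum_b\omega_b\Phi_b(\omega)=0$ for every $\omega$. It follows that $\Phi_b(\widehat\omega)\le0$ for all $b$, with equality whenever $\widehat\omega_b>0$.

*Part (a).* Write $\omega=\widehat\omega$ and $V=\frac12\sum\omega_a\omega_{a'}d_{aa'}=\sum_a\omega_a\|f_a-f_\omega\|^2$. Then
$$\sum_a\omega_aR(f_a)=R(f_\omega)+V,\qquad\sum_a\omega_ad_{ab}\ge V .$$
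By (7), $\Phi_b(\omega)\le0$ implies
$$\sum_a\omega_aD_{ab}+0.4\sum_a\omega_ad_{ab}-1.1V\le2\eta.$$
Therefore, for every $b$,
$$R(f_\omega)+0.3V\le R(f_b)+2\eta .\tag{8}$$

*Part (b).* Let $\bar{\mathcal E}=\sum_b\omega_b\mathcal E(f_b)=\mathcal E(f_\omega)+V$. By (8), $0.3\,\bar{\mathcal E}\le\min_b\mathcal E(f_b)+2\eta$. Suppose $\omega_a>0$. Using (7) and $d_{ba}\le\frac43\mathcal E(f_a)+4\mathcal E(f_b)$,
$$0=\Phi_a(\omega)\le\sum_b\omega_b(D_{ba}+0.6\,d_{ba})+1.5\eta\le3.4\,\bar{\mathcal E}-0.2\,\mathcal E(f_a)+1.5\eta .$$
Hence $\mathcal E(f_a)\le57\min_b\mathcal E(f_b)+121\eta$. ∎

### D | Proof of Theorem 2

We use moment matching, as is standard for Gaussian mixtures (Wu and Yang, 2020). The coefficient distribution will be asymmetric, but only from its $r$th moment on.

*Construction.* Let $\Gamma$ be the law of $\cos(2\pi l/r)$, with $l$ uniform on $\{1,\dots,r\}$. Since $r$ is odd, $\Gamma$ has $(r+1)/2=K-1$ atoms, none at zero. The Chebyshev polynomials of degrees $1,\dots,r-1$ have mean zero under $\Gamma$, and that of degree $r$ has mean one. So the odd moments of $\Gamma$ below order $r$ vanish, and its $r$th moment is $2^{1-r}$.

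Put $\ell(y)=\int e^{ty-t^2/2}d\Gamma(t)$ and $\Delta(y)=\ell(y)-\ell(-y)$. The Hermite expansion of $\Delta$ starts at degree $r$, and
$$\|\Delta'\|_0^2\ge r\|\Delta\|_0^2,\qquad\frac{16}{4^rr!}\le\|\Delta\|_0^2\le4\sinh1 .$$
Let $\varepsilon^2=\log B/(2n)$ and $\alpha=\varepsilon/\|\Delta\|_0$. The hypothesis gives $\|\Delta\|_0^2\ge624\,\varepsilon$. Thus $\alpha<1/2$ and $312\alpha^2\le\varepsilon/2$. Take $G=(1-\alpha)\delta_0+\alpha\Gamma$, where $\delta_0$ is the point mass at zero.

*Divergences.* Let $Q$ be the product of the law of $\mathbf x$ and $N(0,1)$. The density of $P_b$ with respect to $Q$ is $L(x_by)$, where $L=1-\alpha+\alpha\ell\ge1/2$. For $a\ne b$, the two densities differ only when $x_a\ne x_b$. Bounding the Kullback–Leibler divergence by the chi-square divergence,
$$\mathrm{KL}(P_b^n\,\|\,P_a^n)\le n\alpha^2\|\Delta\|_0^2=\tfrac12\log B .$$

*Separation.* The Bayes rule is $f_b=x_bg(x_by)$, where $g=L'/L=\alpha\ell'/L$. Both $|\ell'|$ and $|\ell-1|$ are at most $e^{|y|}$, so
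$$\|g-\alpha\ell'\|_0\le2\alpha^2\|e^{2|y|}\|_0\le156\alpha^2.$$
Since $\Delta'(y)=\ell'(y)+\ell'(-y)$,
$$\|g(y)+g(-y)\|_0\ge\sqrt r\,\varepsilon-312\alpha^2\ge\sqrt r\,\varepsilon/2 .$$
Consequently, for $a\ne b$,
$$\|f_a-f_b\|_{L_2(Q)}^2=\tfrac12\|g(y)+g(-y)\|_0^2\ge r\varepsilon^2/8.$$

*Testing.* The events $S_b=\{\|\widehat f-f_b\|^2_{L_2(Q)}<r\varepsilon^2/32\}$ are disjoint. For disjoint events, Birgé's lemma (Massart, 2007, Corollary 2.18) states that
$$\min_bP_b^n(S_b)\le\max\Big\{\frac{2e}{2e+1},\ \frac{\max_b\mathrm{KL}(P_b^n\|P_1^n)}{\log B}\Big\}.$$
The right side is below $0.85$. Outside $S_b$, the bound $L\ge1/2$ shows that the excess risk under $P_b$ is at least $r\varepsilon^2/64=r\log B/(128n)$. ∎

### E | Proofs of Theorem 3 and Corollary 1

**Lemma 2.** *Let $G$ and $\tilde G$ each have at most $K$ atoms, all in $[-M,M]$. Let $p,\tilde p$ be their convolutions with $\varphi$, let $g,\tilde g$ be their Bayes rules, and put $H^2=\int(\sqrt p-\sqrt{\tilde p})^2$. Then*
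$$S^2:=\int(g-\tilde g)^2(p+\tilde p)\le C_MKH^2.$$

*Proof.* Put $\nu=G-\tilde G$, $\nu_j=\int t^jd\nu$, $\bar\nu=\max_{j<2K}|\nu_j|$ and $h=g-\tilde g$. We use two inequalities:
$$\Big|\int F(p-\tilde p)\Big|\le H\Big\{2\int F^2(p+\tilde p)\Big\}^{1/2},\qquad\|e_j\|_t^2\le(1+t^2)^j.\tag{9}$$
The first is Cauchy–Schwarz. The second follows from $\|e_j\|_t^2=\sum_i\binom ji t^{2i}/i!$.

*Moments.* Since $\nu_j=\sqrt{j!}\int e_j(p-\tilde p)$, (9) gives
$$\bar\nu^2\le4H^2(4M^2K)^{2K}.$$
Higher moments are controlled by interpolation, as in Wu and Yang (2020). Write the Newton interpolant of $t^j$ at the at most $2K$ atoms of $\nu$. Its $i$th divided difference is at most $\binom jiM^{j-i}$ in absolute value. The coefficients of its $i$th Newton polynomial have absolute sum at most $(1+M)^i$. Hence $|\nu_j|\le(3M)^j\bar\nu$ for all $j$.

*A crude bound on $h$.* Let $L=p/\varphi$ and $\tilde L=\tilde p/\varphi$. Then
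$$h=\frac{(L-\tilde L)'-\tilde g\,(L-\tilde L)}{L},\qquad L-\tilde L=\sum_j\frac{\nu_je_j}{\sqrt{j!}},\qquad (L-\tilde L)'=\sum_j\frac{\nu_{j+1}e_j}{\sqrt{j!}} .$$
Moreover, $\varphi/L^2\le C_M(\varphi_{2M}+\varphi_{-2M})$. The triangle inequality and (9) give $\|h\|_0\le C_M\bar\nu$.

*The sharp bound.* Direct expansion shows that
$$S^2=2\int h(gp-\tilde g\tilde p)-\int h(g+\tilde g)(p-\tilde p).$$
The first integral equals $\int tE_th\,d\nu(t)$. Use the operator (1) with $m=\lceil9M^2K\rceil$. By (5),
$$\int tE_th\,d\nu(t)=\int\psi_h(p-\tilde p)+\sum_j\{1-\chi(j)\}h_j\nu_{j+1}/\sqrt{j!}.$$
By (2) and (9), both integrals against $p-\tilde p$ are at most $C\sqrt m\,HS$ in absolute value. By (6) with $A=3M$, the sum is at most $C_M\bar\nu^2m^{-m/3}$. This is at most $C_MH^2$, since $m^{m/3}\ge(9M^2K)^{3K}$. Thus $S^2\le C\sqrt m\,HS+C_MH^2$, and the claim follows. ∎

*Proof of Theorem 3.* Let $\bar H_b^2$ be the squared Hellinger distance between the conditional densities of model $b$ and the true model, averaged over $\mathbf x$. Apply Markov's inequality to the square root of the likelihood ratio. The probability that model $b$ has likelihood at least that of the truth is at most $(1-\bar H_b^2/2)^n$. A union bound gives $\bar H_{\widehat b}^2\le2\log(B/\delta)/n$ with probability at least $1-\delta$. Now apply Lemma 2 for each $\mathbf x$ and average. ∎

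*Proof of Corollary 1.* With $\delta=0.1$, we have $k\asymp\log B$ and $m\le C_M\lambda$. Theorems 1 and 3 give the upper bounds.

By Stirling's formula, the largest number of subgroups $K_0$ allowed in Theorem 2 is of order $\lambda$. The problems constructed there satisfy $|\mu|\le1$ and $|f_b|\le1$. Applying Theorem 2 with $K_0$ subgroups gives the first lower bound. Applying it with $\min\{K,K_0\}$ subgroups yields a problem in $\mathcal C_K$ and gives the second. ∎
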